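\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Near-Optimal Approximation of Individual Eigenvectors\\ from a Subset of Kernel Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From about $nk$ entries of an $n\times n$ positive semidefinite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, the Nystr\"om method builds an approximation with spectral error $\gamma=\frac1k\sum_{l>k}\lambda_l$. Its eigenvalues are then accurate to $\gamma$, and its $i$th eigenvector to $\gamma$ times the largest of the inverse gaps $|\lambda_l-\lambda_i|^{-1}$. We show that essentially the same budget allows much higher accuracy. For every positive semidefinite matrix and every prescribed $i$, we replace the largest inverse gap by the \emph{root mean square} of the inverse gaps, which can be $\sqrt n$ times smaller. Whenever the resulting bound is nontrivial, we also find $\lambda_i$ to within $\gamma/\sqrt n$. The number of entries and the runtime exceed those of the Nystr\"om method by a factor $k^{o(1)}\log^{O(1)}n$, and no incoherence is assumed. We prove lower bounds for all adaptive randomized algorithms that match both estimates up to such a factor. The method evaluates a perturbation series from a sparse random sample of the Nystr\"om residual.
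\end{abstract}

\section{Introduction}

Spectral embedding, spectral clustering and kernel PCA all depend on a few eigenvectors of a kernel matrix $K\in\mathbb R^{n\times n}$. For large datasets, only a small fraction of the entries of $K$ can be evaluated. One therefore wants to know which entries to evaluate, and how accurately a given eigenvector can be recovered from them.

The standard choice is the Nystr\"om method~\cite{WS,GM}, which reads whole columns. Its accuracy as an approximation of the matrix is well understood~\cite{MM,CETW,Ep}. Let $(\lambda_l,u_l)$ be the eigenpairs of $K$ in descending order, and put
\begin{equation}\label{eq:gamma}
\tau_k=\sum_{l>k}\lambda_l,\qquad \gamma=\tau_k/k .
\end{equation}
Up to logarithmic factors, $k$ well-chosen columns give spectral error $\gamma$. The theorems of Weyl and of Davis and Kahan~\cite{DK} then give
\begin{equation}\label{eq:old}
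|\widetilde\lambda_i-\lambda_i|\le\gamma,\qquad
\sin\angle(\widetilde u_i,u_i)=O\Big(\gamma\max_{l\ne i}\frac1{|\lambda_l-\lambda_i|}\Big).
\end{equation}

Mitz and Shkolnisky~\cite{MS} drew attention to the error of individual eigenvectors. They observed that the Nystr\"om method is a first-order perturbation formula, and proposed applying that formula to other subsets of the entries, such as bands and sparse patterns. Their work raises the question of whether some pattern is provably better than columns, and of what the best pattern achieves.

Recent work on sublinear algorithms bounds additive eigenvalue errors~\cite{BDDMR,SW}, Rayleigh quotients~\cite{SW,MeW} and residuals~\cite{BMR}. The closest to our question is that of Bhattacharjee, Musco and Rutkowski~\cite{BMR}. For positive semidefinite $K$, they obtain eigenvectors with residual $\varepsilon\tr K$ from $\widetilde O(1/\varepsilon)$ columns, and show that this many columns are needed. Sublinear low-rank approximation~\cite{MW,BCW} gives bounds in terms of the Frobenius norm of the tail, which are better than $\gamma$ when the spectrum decays slowly. A residual bound or a norm bound is converted to an eigenvector bound by dividing by the smallest gap, as in~\eqref{eq:old}.

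It is known that random perturbations are less harmful than this conversion suggests~\cite{Vu}. In particular, for an incoherent low-rank matrix observed with independent asymmetric noise, eigenvalues can be estimated, and gaps resolved, at a scale about $\sqrt n$ times smaller than the norm of the noise~\cite{CCF,CWC}. These results do not apply to the Nystr\"om residual, which is positive semidefinite and depends on $K$. Nor need a kernel matrix be low-rank or incoherent.

This paper makes three contributions. The first is a general procedure that refines an eigenpair of a known approximation of a symmetric matrix by sampling entries of the residual. The second, our main result, is its consequence for an arbitrary positive semidefinite matrix. From $nk^{1+o(1)}\log^{O(1)}n$ entries, we obtain
\begin{equation}\label{eq:new}
\sin\angle(\widetilde u_i,u_i)\le\kappa,\qquad\text{where}\qquad
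\kappa=\gamma\Big(\frac1n\sum_{l\ne i}\frac1{(\lambda_l-\lambda_i)^2}\Big)^{1/2},
\end{equation}
and $|\widetilde\lambda_i-\lambda_i|\le\gamma/\sqrt n$ if $\kappa\le1$. The third is a set of lower bounds showing that no way of choosing $nk$ entries improves these guarantees by more than a constant factor.

Several of our tools are classical. Reduction of an eigenproblem to a Schur complement is the Feshbach--L\"owdin method~\cite{Lo}, and it is iterated over shrinking spectral windows in~\cite{BFS}. Unbiased sampling of a Neumann series goes back to~\cite{FL}, and entrywise sampling for spectral computations to~\cite{AM}. Treating a dominant part exactly and sampling the rest is familiar from quantum Monte Carlo~\cite{Pe} and trace estimation~\cite{MMMW}, as is the use of two independent replicas to remove a quadratic bias~\cite{Ov}. The key new step is a variance condition that entry sampling satisfies and that is inherited by Schur complements.

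Section~\ref{sec:prelim} collects the background. Section~\ref{sec:sampling} develops the sampled perturbation formulas, and Section~\ref{sec:framework} turns them into an algorithm. Section~\ref{sec:nys} applies it to kernel matrices, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:summary} lists what remains open. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the Frobenius norm, and $e_x$ for the coordinate vectors. We assume $n\ge2$ and exact arithmetic, and count $O(d^3)$ operations for diagonalizing a symmetric matrix of order $d$.

\subsection{The Nystr\"om method and its error}\label{sec:prelimnys}

For a set $S$ of columns, the Nystr\"om approximation is $B=K_{:,S}K_{S,S}^{+}K_{S,:}$. We use the following form of the known guarantees.

\begin{proposition}\label{prop:nys}
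Let $K$ be positive semidefinite, and let $k\le n$ and $k'\ge k$ be positive integers. With $O(nk'\log n)$ entries and $O(nk'^2\log^2n)$ operations, one can compute a Nystr\"om approximation $B$ of rank $O(k'\log n)$, a number $\gamma'$ and a probability vector $\pi$ such that, with probability at least $0.98$,
\[
\gamma'\le2\tau_k/k',\qquad \norm{K-B}\le\gamma',\qquad \norm{(K-B)e_x}^2\le k'\gamma'^2\pi_x\quad\text{for all }x .
\]
\end{proposition}

Appendix~\ref{app:nys} derives this from~\cite{MM,MW}.

The dependence on the smallest gap in~\eqref{eq:old} is a real feature of the Nystr\"om method. In dimension $2k+1$, with $k\ge2$, let $v$ be the normalized indicator of the last $2k$ coordinates, and let
\[
K=\mu(e_1e_1^T+vv^T)+\tfrac g2(e_1v^T+ve_1^T)+\eta I ,\qquad \mu\to\infty .
\]
The leading gap is $g$, and $\eta\le\gamma\le2\eta$. To capture the leading eigenvector, $S$ must contain the first column and another one. If also $|S|\le k$, then $R=K-B$ stays bounded, $Re_1=0$ and $v^TRv\ge\eta/2$. In the limit, the leading eigenvector is therefore rotated by at least $\frac12\arctan(\eta/2g)$.

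\subsection{Perturbation of eigenvalues and eigenvectors}\label{sec:schur}

Let $A$ and $B$ be symmetric matrices of the same order, and let $E=A-B$ satisfy $\norm E\le r$, where $r>0$. Fix $a\ge10$. Let the columns of $U$ be orthonormal eigenvectors of $B$ for all its eigenvalues in $[-ar,ar]$, and put $P=I-UU^T$. Let $G$ be the inverse of $B$ on the range of $P$, extended by zero. Then $\norm G\le1/(ar)$, and we may define
\begin{equation}\label{eq:schurdef}
H=(I+GE)^{-1}G,\qquad X=\sum_{p\ge0}(-GE)^pU=U-HEU,\qquad A'=X^TAX .
\end{equation}
The matrix $H$ is symmetric and $HU=0$. From $BG=P$ we get $PAH=P$ and $PAX=0$. Consequently,
\begin{equation}\label{eq:ids}
U^TX=I,\qquad AX=UA',\qquad HAX=0,\qquad HAH=H,
\end{equation}
and $A'=U^TAU-U^TEHEU$ is the Schur complement of $A$ onto the range of $U$. Moreover,
\begin{equation}\label{eq:norms}
\norm H\le\frac1{(a-1)r},\qquad \norm X^2\le1+\frac1{(a-1)^2},\qquad\norm{A'}\le(a+2)r .
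\end{equation}
The compressions of $A$ and $B$ to the range of $P$ have the same inertia. Hence $A$ and $A'$ have the same nullity, and the number of positive eigenvalues of $A$ is that of $A'$ plus the number of eigenvalues of $B$ above $ar$. No gap in the spectrum of $B$ is needed at $\pm ar$.

When $U$ is a single null vector of $B$, the first two terms $U-GEU$ of the series form the first-order formula on which~\cite{MS} is based. We will use the whole series, without ever multiplying by $E$ exactly.

\subsection{The mean of a random matrix}

Our estimators have controlled second moments only, so we combine them with the following result of Minsker~\cite[Theorem 3.1]{Mi}.

\begin{proposition}\label{prop:minsker}
Let $Y_1,\dots,Y_m$ be independent copies of a random symmetric matrix $Y$ of order $d$, with $\norm{\Ex Y^2}\le\nu^2$. Let $\psi(x)=\operatorname{sign}(x)\ln(1+|x|+x^2/2)$ and $\theta=\nu^{-1}\sqrt{2\ln(2d/\delta)/m}$. With probability at least $1-\delta$,
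\[
\Big\lVert\frac1{m\theta}\sum_{j=1}^m\psi(\theta Y_j)-\Ex Y\Big\rVert\le\nu\sqrt{\frac{2\ln(2d/\delta)}m}.
\]
\end{proposition}

\section{Sampling the perturbation formulas}\label{sec:sampling}

We first specify the kind of random access to a matrix that we need.

\begin{definition}\label{def:sampler}
A \emph{$\sigma$-sampler} for a symmetric matrix $A$ of order $d$ is a randomized procedure that, given any matrices $Y_1,Y_2$ with $d$ rows, returns $Y_1^TAY_2+Z$, where $\Ex Z=0$ and, for all vectors $c$ of the appropriate lengths,
\begin{equation}\label{eq:sampler}
\Ex\norm{Z^Tc}^2\le\sigma^2\norm{Y_1c}^2\norm{Y_2}_F^2,\qquad
\Ex\norm{Zc}^2\le\sigma^2\norm{Y_1}_F^2\norm{Y_2c}^2 .
\end{equation}
Every call uses fresh randomness.
\end{definition}

These are the variances that would result from adding independent noise of variance $\sigma^2$ to each entry of $A$. Sampling entries achieves them, provided the probabilities are adapted to $Y_1$ and $Y_2$.

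\begin{proposition}[Sampling the residual]\label{prop:base}
Let $K$ and $B$ be symmetric of order $n$. Suppose that $B$, a number $\Phi$ and a probability vector $\pi$ are known, and that $\norm{(K-B)e_x}^2\le\Phi^2\pi_x$ for all $x$. Then, for every real $z$ and integer $M\ge1$, the matrix $K-zI$ has a $(3\Phi/\sqrt M)$-sampler that reads at most $M$ entries of $K$ per call.
\end{proposition}

The next two propositions use the notation of Section~\ref{sec:schur}. We assume that $B$ and $r$ are known, that $A$ has order $d$, and that $A$ has a $\sigma$-sampler with
\begin{equation}\label{eq:stable}
0<\sigma\sqrt d\le r .
\end{equation}
Put $L=\lceil\log_5(r/\sigma)\rceil$.

\begin{proposition}[Sampled extension]\label{prop:ext}
Given a matrix $Y$ with as many rows as $U$ has columns, an expected number of at most $L+1$ calls to the sampler produces $\widehat X=XY-HN$, where $\Ex N=0$ and, for all vectors $c$ and $v$,
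\begin{equation}\label{eq:N}
\Ex\norm{Nc}^2\le4r^2\norm{Yc}^2,\qquad \Ex\norm{N^Tv}^2\le4\sigma^2\norm v^2\norm Y_F^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:growth}
\Ex\norm{\widehat Xc}^2\le\Big(1+\frac5{(a-1)^2}\Big)\norm{Yc}^2 .
\end{equation}
\end{proposition}

\begin{proposition}[Sampled reduction]\label{prop:red}
The Schur complement $A'$ has a $\sigma$-sampler, with the same $\sigma$. Each call to it makes an expected number of at most $4L+6$ calls to the sampler for $A$.
\end{proposition}

The three propositions are proved in Appendices~\ref{app:base}--\ref{app:red}. The gain in accuracy comes from Proposition~\ref{prop:red}. A $\sigma$-sampler determines a matrix of order $d$ to spectral accuracy about $\sigma\sqrt d$. Passing to the Schur complement lowers $d$ and keeps $\sigma$. The smaller matrix can thus be estimated more accurately, which in turn allows us to reduce it further.

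\section{Perturbation-based eigenpair approximation}\label{sec:framework}

Let $K$ be any symmetric matrix of order $n$, and let $\lambda_i$ be a simple eigenvalue of $K$. We are given $i$, a symmetric matrix $B$ with eigenvalues $\beta_1\ge\dots\ge\beta_n$, numbers $\gamma>0$ and $k\ge1$, and a probability vector $\pi$ such that
\begin{equation}\label{eq:hyp}
\norm{K-B}\le\gamma,\qquad \norm{(K-B)e_x}^2\le k\gamma^2\pi_x\quad\text{for all }x .
\end{equation}
In this section, $\gamma$ and $k$ are arbitrary parameters satisfying~\eqref{eq:hyp}, and $\kappa$ is defined by~\eqref{eq:new}. The matrix $B$ may be low-rank, or one of the banded, sparse or block-diagonal approximations of~\cite{MS}. Set
\begin{equation}\label{eq:params}
a=10\lceil\log_2n\rceil,\quad d=\#\{l:|\beta_l-\beta_i|\le2a\gamma\},\quad w=\big\lceil\sqrt{\log_2(2d)}\big\rceil,\quad \sigma=\frac{\gamma}{20\,a\,2^w\sqrt n}.
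\end{equation}

At level $t$, the algorithm has a $\sigma$-sampler for a matrix $A_t(z)$ of order $d_t$ that depends on a shift $z$. It also holds an interval $J_t$, a matrix $B_t$ and a radius $r_t$, which are meant to satisfy
\begin{equation}\label{eq:inv}
\lambda_i\in J_t,\qquad \norm{A_t(z)-B_t}\le r_t\quad\text{for all }z\in J_t .
\end{equation}

\begin{enumerate}
\item \emph{Initialize.} Let $A_0(z)=K-zI$, with the sampler of Proposition~\ref{prop:base} for $M=\lceil9k\gamma^2/\sigma^2\rceil$. Let $J_0=[\beta_i-\gamma,\beta_i+\gamma]$, $B_0=B-\beta_iI$, $r_0=2\gamma$ and $i_0=i$.

\item For $t=1,2,\dots$, perform the following steps. Stop after the first level $T$ with $d_T=1$.
\begin{enumerate}
\item \emph{Reduce.} For $z\in J_{t-1}$, apply Section~\ref{sec:schur} to $A_{t-1}(z)$, $B_{t-1}$ and $r_{t-1}$. This defines $U_{t-1}$, $G_{t-1}$, $H_{t-1}(z)$, $X_{t-1}(z)$ and the Schur complement $A_t(z)$, whose sampler is given by Proposition~\ref{prop:red}. Let $i_t$ be $i_{t-1}$ minus the number of eigenvalues of $B_{t-1}$ above $ar_{t-1}$.

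\item \emph{Locate.} Put $\varepsilon_t=\sigma\sqrt{d_t}$. Starting from any $z\in J_{t-1}$, repeat the following $\lceil\log_4(3\gamma/\sigma)\rceil$ times. Estimate $A_t(z)$ to spectral error $\varepsilon_t$ by means of Proposition~\ref{prop:minsker}, add the $i_t$th largest eigenvalue of the estimate to $z$, and project the result onto $J_{t-1}$. Call the final value $z_t$.

\item \emph{Update.} Let $B_t$ be an estimate of $A_t(z_t)$ to spectral error $\varepsilon_t$. Put $r_t=4\varepsilon_t$ and $J_t=J_{t-1}\cap[z_t-2\varepsilon_t,z_t+2\varepsilon_t]$.
\end{enumerate}

\item \emph{Extend.} Put $y_T=1$. For $t=T-1,\dots,0$, let $y_t$ be the estimate of $X_t(z_T)y_{t+1}$ from Proposition~\ref{prop:ext}. Return $\widetilde\lambda_i=z_T$ and $\widetilde u_i=y_0/\norm{y_0}$.
\end{enumerate}

If a step is undefined, if more than $w+1$ levels are needed, or if the budget below is exhausted, the algorithm returns the $i$th eigenpair of $B$. It requires no knowledge of the gaps of $K$.

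\begin{theorem}\label{thm:general}
Assume~\eqref{eq:hyp}. With a budget of $O(nk\log^6n)\cdot e^{O(w\log 2w)}$ entries of $K$, the output satisfies the following with probability at least $0.95$:
\[
\sin\angle(\widetilde u_i,u_i)\le\kappa,\qquad\text{and}\qquad|\widetilde\lambda_i-\lambda_i|\le\frac\gamma{\sqrt n}\quad\text{if }\kappa\le1 .
\]
\end{theorem}

The factor $e^{O(w\log2w)}$ is $O(d^{\epsilon})$ for every fixed $\epsilon>0$. The error bounds are proved in Appendix~\ref{app:general}, and the cost is computed in Appendix~\ref{app:cost}.

\section{Improving the Nystr\"om method}\label{sec:nys}

For a positive semidefinite matrix, Proposition~\ref{prop:nys} supplies the data required in~\eqref{eq:hyp}. This gives our main result.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1/2)$. There is a randomized algorithm that, given $i,k\in\{1,\dots,n\}$ and entry access to a positive semidefinite matrix $K$ whose eigenvalue $\lambda_i$ is simple, reads $O(nk^{1+\epsilon}\log^8n)$ entries, performs $O(nk^{2+\epsilon}\log^{10}n)$ operations, and returns $\widetilde\lambda_i\in\mathbb R$ and a unit vector $\widetilde u_i\in\mathbb R^n$. With probability at least $0.9$,
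\[
\sin\angle(\widetilde u_i,u_i)\le\kappa=\frac{\tau_k}{k}\Big(\frac1n\sum_{l\ne i}\frac1{(\lambda_l-\lambda_i)^2}\Big)^{1/2},
\qquad\text{and}\qquad
|\widetilde\lambda_i-\lambda_i|\le\frac{\tau_k}{k\sqrt n}\quad\text{if }\kappa\le1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. We illustrate the theorem by two examples, ignoring factors $k^{o(1)}\log^{O(1)}n$.

\subsection{Nearly equal leading eigenvalues}

Let $K$ have unit diagonal, with $\lambda_2\ge n/4$, $\lambda_3\le n/8$ and $\lambda_1-\lambda_2=\delta n$. Such spectra arise from data with two clusters of similar size. Since $\tau_k\le n$,
\[
\kappa\le\frac1k\Big(8+\frac1{\delta\sqrt n}\Big).
\]
Accuracy $\varepsilon$ in $u_1$ thus costs $n/\varepsilon+\sqrt n/(\varepsilon\delta)$ entries, whereas~\eqref{eq:old} and the residual bounds of~\cite{BMR} call for $n/(\varepsilon\delta)$. In particular, a relative gap of $n^{-1/2}$ costs no more than a constant one. For such a gap, the earlier bounds require $n^{3/2}$ entries even for constant accuracy.

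\subsection{Polynomial spectral decay}

Let $\lambda_l=l^{-\alpha}$ with $\alpha>1$, and fix $i$. Then $\gamma=O(k^{-\alpha})$, and $\kappa\le1$ once $k$ exceeds a constant. From $nk$ entries we obtain $\lambda_i$ with error $O(k^{-\alpha}n^{-1/2})$, compared with $O(k^{-\alpha})$ in~\eqref{eq:old}.

\section{Lower bounds}\label{sec:lower}

The lower bounds allow the entries to be chosen adaptively and at random, and place no limit on computation.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, $n\ge Ck\ln k$ and $\gamma>0$, and consider any algorithm that reads at most $nk$ entries. In each case below, there is a positive semidefinite matrix with $\tau_k\le k\gamma$ that has the listed properties and on which the stated error occurs with probability greater than $0.1$.
\begin{enumerate}
\item[(i)] Let $\mu_1\ge\dots\ge\mu_k\ge0=\mu_{k+1}=\dots=\mu_n$ and $i\le k$ be arbitrary, subject to $|\mu_l-\mu_i|\ge\gamma$ for $l\ne i$. The matrix has $|\lambda_l-\mu_l|\le\gamma/4$ for all $l$, and
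\[
\sin\angle(\widetilde u_i,u_i)\ge c\,\gamma\Big(\frac1n\sum_{l\ne i}\frac1{(\lambda_l-\lambda_i)^2}\Big)^{1/2}.
\]
\item[(ii)] Let $i=1$, and let $g\ge\gamma/\sqrt n$ be arbitrary. The matrix has $g/2\le\lambda_1-\lambda_2\le2g$ and $\kappa\le3\gamma/(g\sqrt n)$, and $\sin\angle(\widetilde u_1,u_1)\ge c\gamma/(g\sqrt n)$.
\item[(iii)] Let $i=1$. The matrix has $\kappa\le1$, and $|\widetilde\lambda_1-\lambda_1|\ge c\gamma/\sqrt n$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Like the lower bounds for kernel regression and clustering in~\cite{FWY}, it hides cluster labels.

Part (i) shows that the whole expression $\kappa$ is necessary near every prescribed leading spectrum in which the target is separated by $\gamma$. Part (ii) covers a close pair, down to the gap at which~\eqref{eq:new} becomes vacuous. The theorem may also be applied with a larger $k$ and the same product $k\gamma$. Enlarging the budget by some factor therefore lowers the bounds by only that factor. In this sense, Theorem~\ref{thm:main} is optimal up to $k^{o(1)}\log^{O(1)}n$.

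\section{Summary and future work}\label{sec:summary}

For a given tail trace and a given budget of entries, the attainable accuracy of a kernel eigenvector is governed by the root mean square of its inverse gaps. It is attained by combining Nystr\"om columns with a sparse, adaptively weighted sample of the residual. The gain over the Nystr\"om guarantee is a factor $\sqrt n$ for the eigenvalue and up to $\sqrt n$ for the eigenvector.

The algorithm treats one prescribed eigenpair per run. We have not optimized its constants or logarithms, and have not tested it numerically. We do not know whether the factor $k^{o(1)}$ can be removed, or whether Theorem~\ref{thm:lower}(i) extends to spectra with many gaps below $\gamma$. Finally, our bounds are sharp in terms of the tail trace. For slowly decaying spectra, a sharp bound involving the Frobenius norm of the tail would be more informative.

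\begin{thebibliography}{99}\small
\bibitem{AM} D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. \emph{J. ACM}, 54, 2007.
\bibitem{BFS} V. Bach, J. Fr\"ohlich and I. M. Sigal. Renormalization group analysis of spectral problems in quantum field theory. \emph{Adv. Math.}, 137, 1998.
\bibitem{BCW} A. Bakshi, N. Chepurko and D. P. Woodruff. Robust and sample optimal algorithms for PSD low rank approximation. In \emph{FOCS}, 2020.
\bibitem{BDDMR} R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco and A. Ray. Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647.
\bibitem{BMR} R. Bhattacharjee, C. Musco and D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840.
\bibitem{CCF} Y. Chen, C. Cheng and J. Fan. Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Ann. Statist.}, 49, 2021.
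\bibitem{CETW} Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. \emph{Comm. Pure Appl. Math.}, 78, 2025.
\bibitem{CWC} C. Cheng, Y. Wei and Y. Chen. Tackling small eigen-gaps: fine-grained eigenvector estimation and inference under heteroscedastic noise. \emph{IEEE Trans. Inform. Theory}, 67, 2021.
\bibitem{DK} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7, 1970.
\bibitem{Ep} E. N. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633.
\bibitem{FWY} M. Fernandez, D. P. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. In \emph{ICML}, 2019.
\bibitem{FL} G. E. Forsythe and R. A. Leibler. Matrix inversion by a Monte Carlo method. \emph{Math. Tables Aids Comput.}, 4, 1950.
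\bibitem{GM} A. Gittens and M. W. Mahoney. Revisiting the Nystr\"om method for improved large-scale machine learning. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{Lo} P.-O. L\"owdin. Studies in perturbation theory. IV. \emph{J. Math. Phys.}, 3, 1962.
\bibitem{MeW} N. Menand and E. Waingarten. Locally approximating the top eigenvector of bounded entry matrices. arXiv:2607.08556.
\bibitem{MMMW} R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. In \emph{SOSA}, 2021.
\bibitem{Mi} S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.}, 46, 2018.
\bibitem{MS} R. Mitz and Y. Shkolnisky. A perturbation-based kernel approximation framework. arXiv:2009.02955.
\bibitem{MM} C. Musco and C. Musco. Recursive sampling for the Nystr\"om method. In \emph{NeurIPS}, 2017.
\bibitem{MW} C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. In \emph{FOCS}, 2017. arXiv:1704.03371.
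\bibitem{Ov} C. Overy et al. Unbiased reduced density matrices and electronic properties from full configuration interaction quantum Monte Carlo. \emph{J. Chem. Phys.}, 141, 2014.
\bibitem{Pe} F. R. Petruzielo et al. Semistochastic projector Monte Carlo method. \emph{Phys. Rev. Lett.}, 109, 2012.
\bibitem{SW} W. Swartworth and D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. arXiv:2411.03227.
\bibitem{Tr} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{Vu} V. Vu. Singular vectors under random perturbation. \emph{Random Structures Algorithms}, 39, 2011.
\bibitem{WS} C. Williams and M. Seeger. Using the Nystr\"om method to speed up kernel machines. In \emph{NeurIPS 13}, 2001.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:nys}}\label{app:nys}

We use~\cite[Lemmas 2--4]{MW}, which build on~\cite{MM}. They select and rescale $O(k\log2k)$ columns of $K^{1/2}$, using $O(nk\log2k)$ entries of $K$ and $O(nk^2\log^22k)$ operations. With probability at least $0.99$, the resulting matrix $F$ satisfies
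\[
\tfrac23\norm{(I-\Pi)K^{1/2}}_F^2\le\norm{(I-\Pi)F}_F^2\le\tfrac43\norm{(I-\Pi)K^{1/2}}_F^2
\]
for every orthogonal projection $\Pi$ of rank at most $k$. Take $\Pi$ to be optimal for $F$, with range inside that of $F$. It follows that the Nystr\"om residual $R_1$ of the selected columns has $\tr R_1\le2\tau_k$.

Put $\gamma'=\tr R_1/k'$. If $\gamma'=0$, we are done. Otherwise let $\pi_x=(R_1)_{xx}/\tr R_1$, and draw $m$ further indices independently from $\pi$. For a drawn index $x$, put $f=R_1^{1/2}e_x/\sqrt{\pi_x}$. The positive semidefinite matrices
\[
(R_1+\gamma'I)^{-1/2}(ff^T+\gamma'I)(R_1+\gamma'I)^{-1/2}
\]
have mean $I$ and norm at most $k'+1$. By the matrix Chernoff bound~\cite{Tr}, their average is at least $I/2$, except with probability $ne^{-m/(8(k'+1))}$. This probability is at most $0.01$ for $m=O(k'\log n)$.

On that event, $v^TR_1v\le\gamma'$ for every unit vector $v$ orthogonal to the drawn vectors $f$. Let $Q$ be the orthogonal projection onto the space of vectors orthogonal to them. The Nystr\"om residual of all selected columns is $R=R_1^{1/2}QR_1^{1/2}$. Hence $\norm R=\norm{QR_1Q}\le\gamma'$, and
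\[
\norm{Re_x}^2\le\gamma'R_{xx}\le\gamma'(R_1)_{xx}=k'\gamma'^2\pi_x .
\]

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

Let $E=K-B$. If $Y_1$ or $Y_2$ is zero, return zero. Otherwise put
\[
p_x=\frac13\Big(\pi_x+\frac{\norm{Y_1^Te_x}^2}{\norm{Y_1}_F^2}+\frac{\norm{Y_2^Te_x}^2}{\norm{Y_2}_F^2}\Big).
\]
Draw $M$ independent pairs $(x,y)$ with probabilities $p_xp_y$, and let $\widehat E$ be the average of the matrices $E_{xy}e_xe_y^T/(p_xp_y)$. Return $Y_1^T(B-zI+\widehat E)Y_2$.

If $p_x=0$, then row and column $x$ of $E$ vanish. So $\Ex\widehat E=E$, and $Z=Y_1^T(\widehat E-E)Y_2$ has mean zero. Bounding the variance by the second moment gives
\[
\Ex\norm{Z^Tc}^2\le\frac1M\sum_{x,y}\frac{(Y_1c)_x^2E_{xy}^2\norm{Y_2^Te_y}^2}{p_xp_y}
\le\frac{3\norm{Y_2}_F^2}M\sum_x(Y_1c)_x^2\frac{\norm{Ee_x}^2}{p_x}
\le\frac{9\Phi^2}M\norm{Y_1c}^2\norm{Y_2}_F^2 ,
\]
where the sums run over the support of $p$. The other inequality in~\eqref{eq:sampler} follows by symmetry.

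\section{Proof of Proposition~\ref{prop:ext}}\label{app:ext}

Let $\omega_p=1$ for $0\le p<L$. For $p\ge L$, let the $\omega_p$ be independent and uniform on $\{0,2\}$. Put $W_0=UY$. Given $W_p$, calling the sampler on $(I,W_p)$ and subtracting $BW_p$ yields $EW_p+Z_p$. Define
\[
W_{p+1}=-\omega_pG(EW_p+Z_p),\qquad \widehat X=\sum_{p\ge0}W_p .
\]
We stop, without making the call, at the first $p$ with $\omega_p=0$, since all later terms vanish. The expected number of calls is $L+1$.

By~\eqref{eq:sampler} and~\eqref{eq:stable}, conditionally on the past,
\[
\Ex\norm{Z_pc}^2\le r^2\norm{W_pc}^2,\qquad \Ex\norm{Z_p^Tv}^2\le\sigma^2\norm v^2\norm{W_p}_F^2 .
\]
As $\Ex\omega_p^2\le2$ and $\norm G\le1/(10r)$, we have $\Ex\norm{W_{p+1}c}^2\le\frac1{25}\Ex\norm{W_pc}^2$. Therefore
\[
\Ex\norm{W_pc}^2\le25^{-p}\norm{Yc}^2,\qquad \Ex\norm{W_p}_F^2\le25^{-p}\norm Y_F^2 .
\]

The matrices $\xi_p=(\omega_p-1)EW_p+\omega_pZ_p$ are martingale differences, and $W_{p+1}=-GEW_p-G\xi_p$. Put $N=\sum_p\xi_p$. Summing over $p$ gives $(I+GE)\widehat X=UY-GN$, that is, $\widehat X=XY-HN$. The two parts of $\xi_p$ are uncorrelated, so
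\[
\Ex\norm{\xi_pc}^2\le3r^2\,25^{-p}\norm{Yc}^2,\qquad
\Ex\norm{\xi_p^Tv}^2\le\big(r^2\mathbf 1_{p\ge L}+2\sigma^2\big)25^{-p}\norm v^2\norm Y_F^2 .
\]
Thus the series for $N$ converges in mean square, $\Ex N=0$, and the variances add. Since $r^225^{-L}\le\sigma^2$, this proves~\eqref{eq:N}. Finally, $\Ex\norm{\widehat Xc}^2=\norm{XYc}^2+\Ex\norm{HNc}^2$, and~\eqref{eq:growth} follows from~\eqref{eq:norms} and~\eqref{eq:N}.

\section{Proof of Proposition~\ref{prop:red}}\label{app:red}

Given $Y_1$ and $Y_2$, run Proposition~\ref{prop:ext} independently on each, obtaining $\widehat X_j=XY_j-HN_j$. Then call the sampler for $A$ on $(\widehat X_1,\widehat X_2)$, and denote the error of this call by $Z$. By~\eqref{eq:ids}, the terms that are linear in $N_1$ or $N_2$ vanish, and the result is
\[
Y_1^TA'Y_2+N_1^THN_2+Z .
\]
The middle term has mean zero by independence. The last has mean zero given $N_1,N_2$, so the two are uncorrelated.

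Condition on $N_1$, and apply the second inequality of~\eqref{eq:N} to $N_2$ with $v=HN_1c$. Then apply the first inequality to $N_1$. This gives
\[
\Ex\norm{N_2^THN_1c}^2\le4\sigma^2\norm{Y_2}_F^2\,\Ex\norm{HN_1c}^2\le\tfrac{16}{81}\sigma^2\norm{Y_1c}^2\norm{Y_2}_F^2 .
\]
By~\eqref{eq:sampler}, \eqref{eq:growth} and independence,
\[
\Ex\norm{Z^Tc}^2\le\big(\tfrac{86}{81}\big)^2\sigma^2\norm{Y_1c}^2\norm{Y_2}_F^2 .
\]
The two constants sum to less than $2$, and the same bounds hold with the indices $1$ and $2$ exchanged. The average of two independent repetitions is therefore a $\sigma$-sampler for $A'$. It makes at most $2(2(L+1)+1)$ calls in expectation.

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Write $\Gamma^2=\sum_{l\ne i}(\lambda_l-\lambda_i)^{-2}$, so that $\kappa=\gamma\Gamma/\sqrt n$. We may assume $\kappa\le1$, as the error bounds are otherwise vacuous. Note that $d_1=d$, that $\sigma\sqrt{d_t}\le r_t$ at every level, and that
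\begin{equation}\label{eq:aT}
(a-1)^2\ge9(w+1).
\end{equation}
By Weyl's inequality, \eqref{eq:inv} holds for $t=0$. Let $1\le t\le w+1$, and assume that it holds at all earlier levels. Then Section~\ref{sec:schur} and Propositions~\ref{prop:ext} and~\ref{prop:red} apply at those levels for every $z\in J_{t-1}$. The first three steps below establish~\eqref{eq:inv} at level $t$.

\paragraph{Dependence on the shift.}
Put $\cU_t=U_0\cdots U_{t-1}$ and $\cX_t(z)=X_0(z)\cdots X_{t-1}(z)$, with $\cU_0=\cX_0=I$. The columns of $\cU_t$ are orthonormal. By~\eqref{eq:ids}, \eqref{eq:norms} and~\eqref{eq:aT},
\begin{equation}\label{eq:chain}
\cU_t^T\cX_t(z)=I,\qquad (K-zI)\cX_t(z)=\cU_tA_t(z),\qquad \norm{\cX_t(z)}^2\le e^{1/9}\le\tfrac54 .
\end{equation}
For $z,z'\in J_{t-1}$, it follows that
\[
\cX_t(z')^T(K-zI)\cX_t(z)=A_t(z),\qquad \cX_t(z')^T(K-z'I)\cX_t(z)=A_t(z').
\]
Subtracting gives $A_t(z)-A_t(z')=(z'-z)\cX_t(z')^T\cX_t(z)$. The matrix $\cX_t-\cU_t$ has columns orthogonal to those of $\cU_t$, and its squared norm is at most $1/4$. Hence
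\begin{equation}\label{eq:shift}
\norm{A_t(z)-A_t(z')-(z'-z)I}\le\tfrac14|z-z'| .
\end{equation}

\paragraph{Estimating $A_t(z)$.}
Call the sampler for $A_t(z)$ on $(I,I)$ and symmetrize the result. This gives a matrix $S$ with $\Ex S=A_t(z)$. By~\eqref{eq:sampler}, $\norm{\Ex(S-A_t(z))^2}\le\sigma^2d_t=\varepsilon_t^2$.

Suppose that a symmetric matrix $D$ with $\norm{D-A_t(z)}\le\rho$ is known, where $\rho\ge\varepsilon_t$. Then $\norm{\Ex(S-D)^2}\le2\rho^2$. Proposition~\ref{prop:minsker}, applied to $O(\log(n/\delta))$ copies of $S-D$, yields an estimate of $A_t(z)$ with error $\rho/2$, except with probability $\delta$. By~\eqref{eq:norms}, we may start from $D=0$ and $\rho=(a+2)r_{t-1}$. Since $\rho/\varepsilon_t=n^{O(1)}$, the error is at most $\varepsilon_t$ after $O(\log n)$ halvings.

The whole algorithm performs $O(\log^3n)$ halvings. With $O(\log n)$ copies in each, all of them succeed with probability at least $0.99$. From now on, we assume that they do.

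\paragraph{Locating the eigenvalue.}
By the inertia statement of Section~\ref{sec:schur}, zero is the $i_t$th largest eigenvalue of $A_t(\lambda_i)$. In particular, $d_t\ge1$. By~\eqref{eq:shift} and Weyl's inequality, the $i_t$th largest eigenvalue of $A_t(z)$ is within $|z-\lambda_i|/4$ of $\lambda_i-z$. Each iteration of step 2(b) therefore satisfies
\[
|z_{\rm new}-\lambda_i|\le\tfrac14|z-\lambda_i|+\varepsilon_t .
\]
The projection does not increase the error, because $\lambda_i\in J_{t-1}$. The initial error is at most $2\gamma$, so
\begin{equation}\label{eq:loc}
|z_t-\lambda_i|\le\tfrac23\sigma+\tfrac43\varepsilon_t\le2\varepsilon_t .
\end{equation}
Thus $\lambda_i\in J_t$. For $z\in J_t$, \eqref{eq:shift} gives $\norm{A_t(z)-B_t}\le\frac52\varepsilon_t+\varepsilon_t\le r_t$. This proves~\eqref{eq:inv} at level $t$.

\paragraph{The number of levels.}
Let $s_j(\cdot)$ denote the $j$th smallest singular value. By~\eqref{eq:chain}, every vector $c$ satisfies $\norm{\cX_t(\lambda_i)c}\ge\norm c$ and $\norm{(K-\lambda_iI)\cX_t(\lambda_i)c}=\norm{A_t(\lambda_i)c}$. The min--max principle and~\eqref{eq:inv} then give, for every level $t\ge0$,
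\begin{equation}\label{eq:sing}
s_j(K-\lambda_iI)\le s_j(A_t(\lambda_i))\le s_j(B_t)+r_t,\qquad 1\le j\le d_t .
\end{equation}
Taking $j=d_{t+1}$ shows that at least $d_{t+1}-1$ eigenvalues of $K$ other than $\lambda_i$ lie within $(a+1)r_t$ of $\lambda_i$. If $t\ge1$ and $d_t\ge2$, it follows from~\eqref{eq:params} and $\kappa\le1$ that
\[
d_{t+1}-1\le(a+1)^2r_t^2\Gamma^2=16(a+1)^2\sigma^2\Gamma^2d_t\le\frac{d_t}{2\cdot4^w}\le\frac{d_t-1}{4^w}.
\]
Since $4^{w^2}>d$, the algorithm reaches $d_T=1$ with $T\le w+1$. By~\eqref{eq:loc},
\[
|\widetilde\lambda_i-\lambda_i|\le2\sigma\le\gamma/\sqrt n .
\]

\paragraph{The eigenvector.}
Condition on step 2, and evaluate all matrices at $z=z_T$. Since $A_T(\lambda_i)=0$, \eqref{eq:shift} gives $|A_T|\le\frac52\sigma$. By~\eqref{eq:chain}, the vector $\cX_T$ satisfies $\norm{(K-\lambda_iI)\cX_T}\le5\sigma$. Its component orthogonal to $u_i$ thus has norm at most $5\sigma\Gamma$.

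In step 3, $y_t=X_ty_{t+1}-H_tN_t$, where $N_t$ has mean zero given all earlier extensions. Telescoping gives
\[
y_0-\cX_T=-\sum_{t=0}^{T-1}\cX_tH_tN_t ,
\]
a sum of uncorrelated terms. By~\eqref{eq:growth} and~\eqref{eq:aT}, $\Ex\norm{y_t}^2\le e^{5/9}\le2$ for all $t$.

The nonzero singular values of $G_t$ are the numbers $1/s_j(B_t)$ with $j>d_{t+1}\ge1$. For these $j$ we have $s_j(B_t)>10r_t$, so~\eqref{eq:sing} gives $s_j(K-\lambda_iI)\le\frac{11}{10}s_j(B_t)$. Hence
\[
\norm{H_t}_F\le\tfrac{10}9\norm{G_t}_F\le\tfrac{11}9\Gamma .
\]
Applying the second inequality of~\eqref{eq:N} to each row of $\cX_tH_t$, we obtain
\[
\Ex\norm{y_0-\cX_T}^2\le\sum_{t=0}^{T-1}4\sigma^2\norm{\cX_tH_t}_F^2\,\Ex\norm{y_{t+1}}^2\le15\,T\sigma^2\Gamma^2\le2a^2\sigma^2\Gamma^2 .
\]
By Markov's inequality, $\norm{y_0-\cX_T}\le10a\sigma\Gamma$ with probability at least $0.98$. Also $U_t^Ty_t=y_{t+1}$, so $\norm{y_0}\ge1$. We conclude that
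\[
\sin\angle(\widetilde u_i,u_i)\le(10a+5)\sigma\Gamma\le\kappa .
\]
By Appendix~\ref{app:cost}, the budget is exhausted with probability at most $0.01$. The total probability of failure is at most $0.04$.

\section{Number of entries and runtime}\label{app:cost}

A call at level $0$ reads $M=O(4^wnk\log^2n)$ entries. By Proposition~\ref{prop:red}, a call at level $1$ makes $O(\log(r_0/\sigma))=O(\log n)$ calls at level $0$ in expectation. For $t\ge1$ we have $r_t/\sigma\le4\sqrt d$, so a call at level $t+1$ makes $O(w^2)$ calls at level $t$ in expectation. These bounds hold for all inputs, so they can be multiplied.

Steps 2 and 3 directly make $O(\log^3n)$ calls per level in expectation, and there are at most $w+1$ levels after the initial one. The expected number of entries is therefore $O(nk\log^6n)\,e^{O(w\log2w)}$. We take $100$ times this bound as the budget, and apply Markov's inequality.

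Suppose now that $B$ is given by an eigendecomposition of rank at most $m$, with $d\le m\le n$. Every argument of a sampler has at most $d$ columns, except for the identity at level $0$, which need not be formed. An entry of $B$ costs $O(m)$ operations, and applying $B-zI$ or $G_0$ to $d$ vectors costs $O(nmd)$. A call at level $0$, together with its share of the surrounding work, thus costs $O(M(m+\log n)+nm^2)$. All other operations involve matrices of order at most $d$. They cost $O(d^3)$ per call and are dominated by this bound.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $k>n/100$, read and diagonalize $K$. Otherwise, apply Proposition~\ref{prop:nys} with $k'=20ak$, where $a=10\lceil\log_2n\rceil$, and assume that it succeeds. Then $B$ has rank $O(k\log^2n)$, and $\gamma'\le\gamma/(10a)$ with $\gamma=\tau_k/k$. If $\gamma'=0$, then $B=K$ and we return its $i$th eigenpair. Assume from now on that $\gamma'>0$.

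Suppose that $\beta_i\le2a\gamma'$. Then $\lambda_i\le(2a+1)\gamma'\le\gamma/4$. For $l>n/2$, we also have $\lambda_l\le\tau_k/(l-k)\le\gamma/4$. Hence $\kappa^2\ge16(n/2-1)/n>1$, and any output is acceptable.

In the remaining case, zero is not among the eigenvalues of $B$ within $2a\gamma'$ of $\beta_i$. So there are $d=O(k\log^2n)$ such eigenvalues. Apply Theorem~\ref{thm:general} with $k'$ and $\gamma'$ in place of $k$ and $\gamma$. Since $\gamma'\le\gamma$, it gives the required error bounds, with total probability of failure at most $0.07$. The number of entries is $O(nk'd^{\epsilon}\log^6n)=O(nk^{1+\epsilon}\log^8n)$. By Appendix~\ref{app:cost}, the number of operations is at most $O(k\log^2n)$ times this budget.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The random matrix.}
Put $q=6400k$, $N=n-q$ and $\eta=\gamma/12800$. We take $C$ large, so that in particular $N\ge3n/4$. Call the first $q$ coordinates \emph{anchors}, and give anchor $j$ the label $j$. Call the other $N$ coordinates \emph{hidden}. Each hidden coordinate $x$ receives a uniform label $\ell_x\in\{1,\dots,q\}$ and a uniform sign $b_x$, all independent. Define the $N\times q$ matrix $F$ and the $n\times n$ matrix $R$ by
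\[
F_{xj}=\sqrt{q/N}\;b_x\mathbf 1_{\ell_x=j},\qquad R=\eta\begin{pmatrix}I\\F\end{pmatrix}\begin{pmatrix}I\\F\end{pmatrix}^T .
\]
The input is $K=K_0+R$, where $K_0$ is a fixed positive semidefinite matrix of rank at most $k$. By Weyl's inequality, $\tau_k\le\tr R=2q\eta=k\gamma$. By the Chernoff bound, with probability at least $0.99$ no label occurs more than $2N/q$ times among the hidden coordinates. In that case $\norm R\le3\eta$.

In each part, we show that with probability greater than $0.1$, over both the input and the algorithm, the input has the listed properties and the stated error occurs. Averaging then yields a single such input.

\paragraph{What the algorithm learns.}
The diagonal of $R$ is deterministic, and an off-diagonal entry $R_{xy}$ is nonzero exactly when $\ell_x=\ell_y$. Call a hidden coordinate \emph{exposed} once the algorithm has read an off-diagonal position in its row or column at which $R$ is nonzero.

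Consider an off-diagonal query involving an unexposed hidden coordinate $x$ that has appeared in fewer than $q/2$ earlier queries. Condition on the algorithm's coins, the earlier answers, all signs and all other labels. Then $\ell_x$ is uniform on the labels different from those of its earlier partners, and there are more than $q/2$ of these. So the query exposes $x$ with probability at most $2/q$. Each query involves two coordinates, and at most $4nk/q$ coordinates appear in $q/2$ or more queries. The expected number of exposed coordinates is therefore at most $8nk/q\le N/400$. With probability at least $0.99$, at most $N/4$ are exposed.

Now condition on the coins, all labels, the exposed coordinates and their signs. This fixes the output. The remaining signs, which we call \emph{free}, are still independent and uniform, because changing them changes no answer. For fixed vectors $h_0$ and $h_x$, the variable $V=\norm{h_0+\sum_{x\text{ free}}b_xh_x}^2$ satisfies $\Ex V^2\le3(\Ex V)^2$, as one sees by expanding the square. The Paley--Zygmund inequality gives
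\begin{equation}\label{eq:PZ}
\Pr\Big(V\ge\frac14\sum_{x\text{ free}}\norm{h_x}^2\Big)\ge\frac3{16}.
\end{equation}

Let $v$ be the normalized indicator of the anchors. We will rescale the true and estimated eigenvectors so that $v^Tu=v^T\widetilde u=1$. The parallelogram they span then has area at least $\norm{\widetilde u-u}$. Consequently, if $\norm u\le2$,
\begin{equation}\label{eq:angle}
\sin\angle(\widetilde u,u)\ge\frac{\norm{\widetilde u-u}}{2(2+\norm{\widetilde u-u})}\ge\frac16\min\{1,\norm{\widetilde u-u}\}.
\end{equation}
If $v^T\widetilde u=0$, the sine is at least $1/2$, and the required bound holds directly.

\paragraph{Part (i).}
Let $K_0$ have eigenvalue $\mu_i$ on $v$, and eigenvalue zero on the other anchor directions. On the hidden coordinates, let its eigenvectors be the discrete cosine basis, whose entries are at most $\sqrt{2/N}$ in magnitude. Assign to them the $k-1$ values $\mu_l$ with $l\le k$, $l\ne i$, and $N-k+1$ zeros.

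Put $G=(\mu_iI-K_0)^+$ and $\Gamma=\norm G_F$, and suppose that $\norm R\le3\eta$. Then $0\le\lambda_l-\mu_l\le3\eta\le\gamma/4$ for all $l$. The gaps $|\lambda_l-\lambda_i|$ and $|\mu_l-\mu_i|$ thus agree within a factor of $2$, and it suffices to prove a lower bound of order $\gamma\Gamma/\sqrt n$.

Write $R'=R-(\lambda_i-\mu_i)I$, so that $\norm{GR'}\le3\eta/\gamma$. The eigenvalue equation gives $u-(v^Tu)v=GR'u$. Hence $v^Tu\ne0$, and we normalize it to $1$. Regard $b$ as a vector that vanishes on the anchors. Since $Gv=0$ and $Rv=\eta(v+b/\sqrt N)$,
\[
u-v=y+GR'(u-v),\qquad\text{where}\quad y=\frac{\eta}{\sqrt N}\,Gb .
\]
It follows that $\norm{u-v-y}\le\norm y/1000$, and that $\norm u\le2$ because $\norm y\le\eta/\gamma$. Also $\Ex\norm y^2\le\eta^2\Gamma^2/N$, so $\norm y\le10\eta\Gamma/\sqrt N$ with probability at least $0.99$.

If at most $N/4$ coordinates are exposed, each cosine vector has at least half of its squared norm on the free coordinates. The cosine vectors account for at least half of $\Gamma^2$, since $N-k+1\ge(n-k)/2$. Therefore $\sum_{x\text{ free}}\norm{Ge_x}^2\ge\Gamma^2/4$. By~\eqref{eq:PZ}, $\norm{\widetilde u-v-y}\ge\eta\Gamma/(4\sqrt N)$ with conditional probability at least $3/16$.

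All these events hold together with probability at least $0.99\cdot\frac3{16}-0.02>0.1$. On their intersection,
\[
\norm{\widetilde u-u}\ge\frac{\eta\Gamma}{5\sqrt N}.
\]
The right-hand side is at most $1$, because $\Gamma\le\sqrt n/\gamma$. Part (i) follows from~\eqref{eq:angle}.

\paragraph{Parts (ii) and (iii).}
Let $v'$ be the normalized indicator of the hidden coordinates, and put $s=\eta/\sqrt N$. Then $v^TRv=\eta$, $v^TRv'=\chi$ and $v'^TRv'=\eta q/N+\zeta$, where
\[
\chi=\frac\eta N\sum_xb_x,\qquad \zeta=\frac{\eta q}{N^2}\sum_{x\ne y}b_xb_y\mathbf 1_{\ell_x=\ell_y},
\]
and the sums run over hidden coordinates. We have $\Ex\chi^2=s^2$ and $\Ex\zeta^2\le2qs^2/N$. For large $C$, the bounds $|\chi|\le10s$ and $|\zeta|\le s/100$ thus hold with probability at least $0.98$. By~\eqref{eq:PZ}, any estimate of $\chi$ computed from the output errs by at least $0.4s$ with probability at least $0.99\cdot\frac3{16}$. These events hold together with probability greater than $0.1$, and we work on their intersection.

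For (iii), let $K_0=\frac\mu2(v+v')(v+v')^T$. There are finitely many possible matrices $R$. Uniformly over them, as $\mu\to\infty$,
\[
\lambda_1-\mu\to\tfrac12(\eta+\eta q/N)+\chi+\tfrac12\zeta,\qquad \kappa\to0 .
\]
Fix a sufficiently large $\mu$. Viewing $\widetilde\lambda_1-\mu-\frac12(\eta+\eta q/N)$ as an estimate of $\chi$, we get $|\widetilde\lambda_1-\lambda_1|\ge0.3s$. This proves (iii).

For (ii), let $K_0=(\mu+g-\eta)vv^T+(\mu-\eta q/N)v'v'^T$. As $\mu\to\infty$, the two leading eigenpairs of $K-\mu I$ converge to those of
\[
\begin{pmatrix}g&\chi\\\chi&\zeta\end{pmatrix}
\]
in the basis $v,v'$, while the other eigenvalues tend to $-\infty$. Since $g\ge\gamma/\sqrt n$, we have $s\le10^{-4}g$. So for a sufficiently large fixed $\mu$, we get $g/2\le\lambda_1-\lambda_2\le2g$ and $\kappa\le3\gamma/(g\sqrt n)$.

The leading eigenvalue $\nu$ of the $2\times2$ matrix lies in $[g,g+10s]$, and its eigenvector is $(1,\chi/(\nu-\zeta))$. With $v^Tu=1$ and $\mu$ large, it follows that $\norm u\le2$ and $|g\,v'^Tu-\chi|\le0.1s$. Viewing $g\,v'^T\widetilde u$ as an estimate of $\chi$, we get $\norm{\widetilde u-u}\ge0.3s/g$. Part (ii) follows from~\eqref{eq:angle}.

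\end{document}
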